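\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\term}[1]{{\bfseries\itshape #1}}

\begin{document}

\title{\textbf{Dimension-free antithetic variates\\ for quasi-convex payoffs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f:\R^N\to[0,1]$ be quasi-convex or quasi-concave. We study the minimum of $\Cov(f(\xi),f(\xi'))$ over all jointly Gaussian pairs of standard normal vectors. We prove that it is attained, up to an additive error $\eps$, by a pair whose cross-covariance matrix has rank bounded in terms of $\eps$ alone. Our bound is doubly exponential in a power of $1/\eps$, and one exponential is unavoidable. A pair with expected error at most $\eps$ can be found from $O_\eps(N)$ evaluations of $f$, and for small $\eps$ the order $N$ is optimal. For convex square integrable $f$ we show that the covariance is a convex function of the cross-covariance matrix. If moreover $\nabla f$ has a finite fourth moment, a Robbins--Monro scheme without annealing attains the optimal variance during the Monte Carlo calculation.
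\end{abstract}

\section{Introduction}

In a Gaussian model, the price of a derivative contract takes the form
\[
m=\E[f(\xi)],\qquad \xi\sim\mathcal N(0,\Id_N),
\]
where $f$ is the payoff. The dimension $N$ is the number of assets times the number of dates, so it is often large and $m$ has to be simulated. The method of \term{antithetic variates} (\cite{HM}) averages independent copies of $\frac12(f(\xi)+f(\xi'))$, where $\xi'$ is a second standard normal vector that depends on $\xi$. Each copy has variance
\[
\tfrac12\big(\Var[f(\xi)]+\Cov(f(\xi),f(\xi'))\big),
\]
and the aim is to make the covariance as negative as possible. The classical choice is $\xi'=-\xi$.

Del Ba\~no Rollin and L\'azaro-Cam\'{\i} \cite{BL} proposed to take $\xi'=A\xi$ and to minimize the covariance over $A\in O(N)$ by simulated annealing. They left two tasks open: to describe the optimal antithetics of traded products, and to find them at a reasonable cost. The difficulty is the dimension. The problem is not convex, it has $N(N-1)/2$ unknowns, and already for $N=24$ their search took hundreds of times longer than the simulation it was to accelerate. In this paper we show that, for quasi-convex payoffs and at any fixed accuracy, the problem reduces to one of bounded size.

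We allow all jointly Gaussian pairs. These are parametrized by the set $\K_N$ of $N\times N$ matrices of operator norm at most one, through
\[
\xi_A:=A\xi+(\Id-AA^\top)^{1/2}\zeta,\qquad A\in\K_N,
\]
where $\zeta$ is an independent copy of $\xi$. We call $A$ an \term{antithetic} and put
\[
C_f(A):=\Cov(f(\xi),f(\xi_A)),\qquad C_f^*:=\min_{A\in\K_N}C_f(A)\le\min_{A\in O(N)}C_f(A).
\]
The elements of $\K_N$ are the upper left blocks of the matrices in $O(2N)$. Thus this is the problem of \cite{BL} after adding $N$ variables which the payoff ignores, and a sample still costs two evaluations of $f$. An antithetic of rank $r$ couples $r$ linear forms and draws everything else afresh.

Let $\Q_N$ be the class of functions $f:\R^N\to[0,1]$ that are \term{quasi-convex} (all sets $\{f\le y\}$ are convex) or \term{quasi-concave} (all sets $\{f\ge y\}$ are convex). No continuity is assumed. Our main result is that for every $f\in\Q_N$ and $\eps\in(0,1)$ there are an orthogonal projection $P$ and a number $\rho=\rho(\eps)\in(0,1)$ such that
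\begin{equation}\label{main}
\rank P\le\exp\exp\big(O(\eps^{-6})\big)\quad\text{and}\quad C_f(\rho PAP)\le C_f(A)+\eps\ \text{ for all }A\in\K_N.
\end{equation}
The bound on the rank involves neither $N$ nor $f$. There is also a version for unbounded payoffs with a finite fourth moment.

In the Black--Scholes model every asset price is the exponential of an affine function of $\xi$. Our hypothesis therefore holds for any monotone function of a basket with positive weights, of an arithmetic average, or of a maximum or minimum over assets and dates. This covers calls, puts, call spreads and digitals on all of these. It does not cover general cliquets or Himalaya options, and we show that (\ref{main}) fails for a payoff of covariance swap type.

Statement (\ref{main}) does not come from approximating $f$ by a function of a few linear forms, which is impossible even for the indicator of a ball of measure $1/2$. The point is that the remaining directions can create much positive covariance but almost no negative covariance. In this sense (\ref{main}) is a Gaussian correlation inequality for arbitrary convex sets. Royen \cite{R} proved that symmetric convex sets are nonnegatively correlated. Nakamura and Tsuji \cite{NT} extended this to convex sets with a common barycentre, and a tilted form appears in \cite{CO}. Sets in general position can be negatively correlated, and (\ref{main}) confines this effect, up to $\eps$, to boundedly many directions.

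On the Monte Carlo side, Bras and Pag\`es \cite{BP} search for correlation matrices by a policy gradient method, and \cite{CCFR} surveys antithetic constructions. We know of no earlier bound on the rank of a nearly optimal antithetic, nor of a guarantee of global optimality for these payoffs at a cost polynomial in $N$. Dimension reduction is known for the opposite problem, in which the Gaussian correlation is fixed and the functions are optimized (\cite{DMN}).

\subsection{Contents}

Section \ref{s:gci} recalls Royen's theorem and derives the estimates for non-symmetric sets that we need. In Section \ref{s:rank} we prove (\ref{main}).

In Section \ref{s:algo} we show that, for $f\in\Q_N$, an antithetic whose expected covariance is within $\eps$ of $C_f^*$ can be located from $c(\eps)N$ evaluations of $f$. For small $\eps$, no algorithm can do this with $N/4$ evaluations. The constant $c(\eps)$ is far too large for practical use; what is settled is the dependence on the dimension.

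Section \ref{s:convex} shows that $C_f$ is convex on $\K_N$ when $f$ is convex. Section \ref{s:examples} returns to the two products studied in \cite{BL}, and constructs payoffs in $\Q_N$ for which accuracy $\eps$ requires rank at least $\exp(\eps^{-1/50})$.

Finally, Section \ref{s:dynamic} treats convex payoffs with $\Lambda^2=\E|\nabla f(\xi)|^4<\infty$. We give a simple unbiased estimator $S_n$, which learns the antithetic from its own $n$ samples, such that
\[
n\Var[S_n]\le\frac12\big(\Var[f(\xi)]+C_f^*\big)+\frac\Lambda2\sqrt{\frac Nn}.
\]

\subsection{Notation}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, and $\|\cdot\|$ and $\|\cdot\|_{\HS}$ for the operator and Hilbert--Schmidt norms. The symbol $\succeq$ is the usual order on symmetric matrices. The spaces $L^p$, with norms $\|\cdot\|_p$, refer to the standard Gaussian measure, and $\sd(f)$ is the standard deviation of $f(\xi)$. For $t\in[0,1]$ we abbreviate $\xi_t:=\xi_{t\,\Id}$. Given $\delta\in(0,1)$ we set
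\[
\rho:=1-\delta^2,\qquad Tf(x):=\E[f(\sqrt\rho\,x+\delta\zeta)].
\]
Standard properties of $T$ and of $C_f$ are collected in the Appendix. To \term{clip} a function to an interval is to compose it with the nearest point map onto that interval. Clipping preserves quasi-convexity and quasi-concavity. We will often use the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{perturb}
|C_f(A)-C_g(A)|\le\sd(f-g)\,\big(\sd(f)+\sd(g)\big).
\end{equation}

\section{Gaussian correlation inequalities}\label{s:gci}

\subsection{Symmetric convex sets}

Royen's proof of the correlation inequality establishes the following monotonicity. It is the only deep result that we use.

\begin{theorem}[\cite{R}; see {\cite[Section 2]{LM}}]\label{royen}
If $K,L\subset\R^N$ are closed, convex and symmetric about the origin, then $t\mapsto\Pr(\xi\in K,\ \xi_t\in L)$ is nondecreasing on $[0,1]$.
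\end{theorem}

Integrating over level sets, we see that $t\mapsto\E[F(\xi)G(\xi_t)]$ is nondecreasing for continuous, even, log-concave $F,G:\R^N\to[0,1]$.

\subsection{Arbitrary convex sets}

Without symmetry the monotonicity fails, but the failure can be bounded. We use the familiar doubling trick, usually attributed to K.~Ball: $F(x+y)F(x-y)$ is even in $y$ whatever $F$ is. A related use of Theorem \ref{royen}, to compare translations in common and in opposite directions, is made in \cite{RSS}, and we claim no priority for the next lemma.

\begin{lemma}\label{double}
Let $F,G:\R^N\to[0,1]$ be smooth and log-concave, with bounded gradients. Put
\[
p(t)=\E[F(\xi)G(\xi_t)],\quad a(t)=\E[\nabla F(\xi)\,G(\xi_t)],\quad b(t)=\E[F(\xi)\,\nabla G(\xi_t)].
\]
Then $pp'\ge\langle a,b\rangle$ on $[0,1]$. In particular,
\begin{equation}\label{psquare}
p(s)^2-p(1)^2\le\int_s^1\big(|a(t)|^2+|b(t)|^2\big)\,dt,\qquad 0\le s\le1.
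\end{equation}
\end{lemma}

\begin{proof}
Define $\widetilde F(x,y)=F(\frac{x+y}{\sqrt2})F(\frac{x-y}{\sqrt2})$, and $\widetilde G$ in the same way. Both are even and log-concave in $y$. Fix $t$, and let $(X,X')$ and $(Y,Y')$ be independent pairs distributed as $(\xi,\xi_t)$ and $(\xi,\xi_s)$. By Theorem \ref{royen}, applied conditionally on $(X,X')$, the function $s\mapsto\E[\widetilde F(X,Y)\widetilde G(X',Y')]$ is nondecreasing. Differentiating it with Lemma \ref{price} gives
\[
\E\big\langle\nabla_y\widetilde F(X,Y),\nabla_y\widetilde G(X',Y')\big\rangle\ge0.
\]
Now take $s=t$, and put $Z_\pm=(X\pm Y)/\sqrt2$ and $Z'_\pm=(X'\pm Y')/\sqrt2$. The pairs $(Z_+,Z'_+)$ and $(Z_-,Z'_-)$ are independent copies of $(\xi,\xi_t)$, and
\[
\sqrt2\,\nabla_y\widetilde F(X,Y)=\nabla F(Z_+)F(Z_-)-F(Z_+)\nabla F(Z_-),
\]
with the same formula for $\widetilde G$. Since $p'(t)=\E\langle\nabla F(\xi),\nabla G(\xi_t)\rangle$, the expectation above equals $p(t)p'(t)-\langle a(t),b(t)\rangle$. Inequality (\ref{psquare}) follows by integrating $-(p^2)'\le2|a||b|\le|a|^2+|b|^2$.
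\end{proof}

A convex set in high dimension can be very sensitive to a small noise. The next corollary says that a small noise nevertheless cannot \emph{increase} the overlap of two convex sets by much.

\begin{corollary}\label{noise}
For all convex sets $K,L\subset\R^N$ and all $s\in[0,1]$,
\[
\Pr(\xi\in K,\ \xi_s\in L)\le\Pr(\xi\in K\cap L)+\sqrt{(1-s)/\pi}.
\]
\end{corollary}

\begin{proof}
Let $F,G$ be as in Lemma \ref{double} and let $u$ be a unit vector. On each line parallel to $u$ the function $F$ is unimodal with values in $[0,1]$, so $(\partial_uF)^+$ has integral at most one along that line. Hence $\langle u,a(t)\rangle\le\E[(\partial_uF(\xi))^+]\le(2\pi)^{-1/2}$. The same holds for $b$, and (\ref{psquare}) gives $p(s)^2\le p(1)^2+(1-s)/\pi$. Apply this to $F=T\mathbf 1_K$ and $G=T\mathbf 1_L$, which is allowed by Lemma \ref{smooth}. Then let $\delta\to0$ and take square roots.
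\end{proof}

\section{Antithetics of bounded rank}\label{s:rank}

We will condition on a few linear forms and apply Lemma \ref{double} in the remaining directions. The task is to choose these forms so that the conditional vectors $a$ and $b$ are small, for all antithetics at once. It is not enough to keep the influential directions. The vectors $a$ and $b$ depend on the conditioning variables, and they may sweep through very many directions, each of tiny influence. We deal with this by finding a long gap in a spectrum, as in spectral proofs of Szemer\'edi's regularity lemma.

\begin{theorem}\label{sets}
Let $k\ge10$ be an integer, $\delta=1/k$, $\rho=1-\delta^2$, and let $K_1,\dots,K_k\subset\R^N$ be convex. There is an orthogonal projection $P$ of rank at most $\exp\exp(2k^6)$ such that
\[
\Pr(\xi\in K_i,\ \xi_{\rho PAP}\in K_l)\le\Pr(\xi\in K_i,\ \xi_A\in K_l)+9\delta
\]
for all $A\in\K_N$ and all $i,l$.
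\end{theorem}

\begin{proof}
\textbf{Step 1: the projection.} By Lemma \ref{smooth}, the functions $h_i=T\mathbf 1_{K_i}$ are smooth and log-concave, take values in $[0,1]$, and satisfy $|\nabla h_i|\le k$ and $\|\nabla^2h_i\|_{\HS}\le k^2$. The matrix
\[
M=\sum_{i=1}^k\E[\nabla h_i(\xi)\nabla h_i(\xi)^\top]
\]
has trace at most $k^3$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, continued by zeros, so that $\lambda_n\le k^3/n$. Define
\[
d=4k^6,\qquad r_0=0,\qquad r_{j+1}=k^5(2r_j+1)^d.
\]
For some $j<k^5$, the eigenvalues with index in $(r_j,r_{j+1}]$ add up to at most $\delta^2$. Write $r=r_j$. Let $P$, $P'$ and $P''$ be the projections onto the spans of the eigenvectors with index in $[1,r]$, $(r,r_{j+1}]$ and $(r_{j+1},\infty)$. Then, for every $i$ and every unit vector $u$,
\begin{equation}\label{gap}
\E|P'\nabla h_i(\xi)|^2\le\delta^2,\qquad
\E\langle u,P''\nabla h_i(\xi)\rangle^2\le\lambda:=\frac{\delta^2}{(2r+1)^d}.
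\end{equation}
The numbers $x_j=\ln(2r_j+1)$ satisfy $x_0=0$ and $x_{j+1}\le\ln(3k^5)+d\,x_j$. Hence $x_j\le d^{j}\ln(3k^5)\le d^{k^5}\le\exp(2k^6)$, which bounds the rank of $P$.

\textbf{Step 2: adding noise.} Fix $A$, $i$ and $l$. The vector $Z=(\xi,\zeta)$ is standard normal in $\R^{2N}$. We have $\xi=UZ$ and $\xi_A=VZ$ for matrices with $UU^\top=VV^\top=\Id$ and $VU^\top=A$. Put $F=h_i\circ U$ and $G=h_l\circ V$. Corollary \ref{noise}, applied with $s=\rho$ to the convex sets $U^{-1}(K_i)$ and $V^{-1}(K_l)$, gives
\begin{equation}\label{step2}
\E[F(Z)G(Z)]=\Pr(\xi\in K_i,\ \xi_{\rho A}\in K_l)\le\Pr(\xi\in K_i,\ \xi_A\in K_l)+\delta.
\end{equation}

\textbf{Step 3: decoupling all but $2r$ directions.} Let $W\subset\R^{2N}$ be the sum of the ranges of $U^\top P$ and $V^\top P$, so that $\dim W\le2r$. Let $\Pi$ and $Q$ be the projections onto $W$ and $W^\perp$. Write $w=\Pi Z$ and $y=QZ$. Let $y_t=ty+\sqrt{1-t^2}\,y'$, where $y'$ is a copy of $y$ independent of $Z$.

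For fixed $w$ we apply Lemma \ref{double} on $W^\perp$ to $F(w+\cdot)$ and $G(w+\cdot)$, and denote the resulting quantities by $p_w,a_w,b_w$. Since $QU^\top P=0$,
\[
a_w(t)=QU^\top\big(\varphi(w)+\psi(w)\big),
\]
where
\begin{align*}
\varphi(w)&=\E\big[P'\nabla h_i(U(w+y))\,G(w+y_t)\mid w\big],\\
\psi(w)&=\E\big[P''\nabla h_i(U(w+y))\,G(w+y_t)\mid w\big].
\end{align*}
By (\ref{gap}) and $0\le G\le1$, we have $\E|\varphi(w)|^2\le\delta^2$.

Expand $\psi=\sum_\alpha c_\alpha H_\alpha$ in the orthonormal Hermite polynomials of $W$, with $c_\alpha\in\R^N$. For a unit vector $u$, the Cauchy--Schwarz inequality and (\ref{gap}) give
\[
\langle u,c_\alpha\rangle=\E\big[\langle u,P''\nabla h_i(\xi)\rangle\,G(w+y_t)H_\alpha(w)\big]\le\sqrt\lambda.
\]
There are at most $(2r+1)^d$ multi-indices of degree $|\alpha|\le d$. Therefore $\sum_{|\alpha|\le d}|c_\alpha|^2\le\delta^2$. On the other hand, differentiating under the expectation shows that the Jacobian of $\psi$ satisfies
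\[
\|D\psi\|_{\HS}\le\sup\|\nabla^2h_i\|_{\HS}+\sup|\nabla h_i|\,\sup|\nabla h_l|\le2k^2.
\]
As $\sum_\alpha|\alpha|\,|c_\alpha|^2=\E\|D\psi(w)\|_{\HS}^2$, we get $\sum_{|\alpha|>d}|c_\alpha|^2\le4k^4/d=\delta^2$. Consequently
\[
\E|a_w(t)|^2\le(\delta+\sqrt2\,\delta)^2\le6\delta^2.
\]
The same bound holds for $b_w(t)$, because $QV^\top P=0$.

For nonnegative numbers $\alpha,\beta$ one has $((\alpha-\beta)^+)^2\le(\alpha^2-\beta^2)^+$. Thus (\ref{psquare}) with $s=0$ yields $\E[p_w(0)-p_w(1)]\le\sqrt{12}\,\delta$. In other words,
\begin{equation}\label{step3}
\E\big[\E[F(Z)\mid w]\,\E[G(Z)\mid w]\big]\le\E[F(Z)G(Z)]+4\delta.
\end{equation}

\textbf{Step 4: returning to $P$.} Let $\Pi_1$ be the projection onto the range of $U^\top P$. Conditioning on $\Pi_1Z$ is the same as conditioning on $P\xi$. The projection $\Pi-\Pi_1$ has rank at most $r$ and annihilates $U^\top P$. The Gaussian Poincar\'e inequality on its range, together with (\ref{gap}), gives
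\[
\big\|\E[F(Z)\mid w]-\E[F(Z)\mid P\xi]\big\|_2\le\big\|(\Pi-\Pi_1)U^\top(P'+P'')\nabla h_i(\xi)\big\|_2\le\delta+\sqrt{r\lambda}\le2\delta.
\]
Likewise $\E[G(Z)\mid w]$ is within $2\delta$ of $\E[G(Z)\mid P\xi_A]$ in $L^2$. All these variables take values in $[0,1]$. Therefore (\ref{step2}) and (\ref{step3}) imply
\[
\E\big[\E[h_i(\xi)\mid P\xi]\,\E[h_l(\xi_A)\mid P\xi_A]\big]\le\Pr(\xi\in K_i,\ \xi_A\in K_l)+9\delta.
\]
Finally, $(P\xi,P\xi_{PAP})$ has the law of $(P\xi,P\xi_A)$, while $(\Id-P)\xi$ and $(\Id-P)\xi_{PAP}$ are independent of this pair and of each other. So the left-hand side equals $\E[h_i(\xi)h_l(\xi_{PAP})]$, which is $\Pr(\xi\in K_i,\ \xi_{\rho PAP}\in K_l)$ by Lemma \ref{smooth}.
\end{proof}

From now on we write $r(\eps):=\exp\exp(2\lceil10/\eps\rceil^6)$.

\begin{theorem}\label{rank}
Let $\eps\in(0,1)$ and $\rho=1-\lceil10/\eps\rceil^{-2}$. For every $N$ and every $f\in\Q_N$ there is an orthogonal projection $P$ of rank at most $r(\eps)$ such that
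\[
C_f(\rho PAP)\le C_f(A)+\eps\qquad\text{for all }A\in\K_N.
\]
In particular, some antithetic of rank at most $r(\eps)$ has covariance at most $C_f^*+\eps$.
\end{theorem}

\begin{proof}
Since $C_{1-f}=C_f$, we may assume that $f$ is quasi-concave. Let $k=\lceil10/\eps\rceil$, $K_i=\{f\ge i/k\}$ and $g=\frac1k\sum_{i=1}^k\mathbf 1_{K_i}$. Averaging Theorem \ref{sets} over $i$ and $l$ gives $C_g(\rho PAP)\le C_g(A)+9/k$. Since $0\le f-g\le1/k$, inequality (\ref{perturb}) gives $|C_f-C_g|\le1/(2k)$ on $\K_N$. The total error is at most $10/k\le\eps$.
\end{proof}

\begin{corollary}\label{unbounded}
Let $f:\R^N\to\R$ be quasi-convex or quasi-concave with $\kappa:=\|f-m\|_4<\infty$, and let $\eta\in(0,1)$. There is an antithetic $B$ of rank at most $r(\eta^3)$ with $C_f(B)\le C_f^*+8\eta\kappa^2$.
\end{corollary}

\begin{proof}
Assume $\kappa>0$ and let $g$ be $f-m$ clipped to $[-\kappa/\eta,\kappa/\eta]$. Then $\|f-m-g\|_2\le\eta\kappa$, so $|C_f-C_g|\le2\eta\kappa^2$ by (\ref{perturb}). Rescale $g$ to $[0,1]$ and apply Theorem \ref{rank} with $\eps=\eta^3$. This gives $C_g(B)\le C_g^*+4\eta\kappa^2$.
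\end{proof}

\begin{remark}\
\begin{enumerate}
\item Take $A=\Id$ in Theorem \ref{sets}, and let $O=P(\sqrt\rho\,\xi+\delta\zeta)$. For any two convex sets $K,L$ we obtain
\[
\Pr(\xi\in K\cap L)\ge\E\big[\Pr(\xi\in K\mid O)\Pr(\xi\in L\mid O)\big]-9\delta.
\]
So, on average and up to a small error, the correlation inequality holds for arbitrary convex sets given a noisy observation of boundedly many linear forms.
\item Because $P$ does not depend on $A$, Theorem \ref{rank} also applies to more than two variates. Let $X_1,\dots,X_n$ be jointly Gaussian standard vectors. Replace $X_i$ by $\sqrt\rho\,PX_i+(\Id-\rho P)^{1/2}\zeta_i$, with independent standard normal $\zeta_i$. Then the variance of $\frac1n\sum_if(X_i)$ grows by at most $\eps$.
\end{enumerate}
\end{remark}

\section{Locating a nearly optimal antithetic}\label{s:algo}

We now regard $f$ as a black box and count its evaluations. The algorithm first finds a subspace from estimated gradients of a smoothed payoff, a device used for learning problems in \cite{DKKTZ}. It then searches that subspace exhaustively. Theorem \ref{rank} is what makes the outcome competitive with all of $\K_N$.

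\begin{theorem}\label{algo}
For every $\eps\in(0,1)$ there are a constant $c(\eps)$ and a randomized algorithm with the following property. For every $N$ and every $f\in\Q_N$, it evaluates $f$ at most $c(\eps)N$ times and returns an antithetic $\widehat A$, of rank at most $c(\eps)$, with
\[
\E[C_f(\widehat A)]\le C_f^*+\eps.
\]
\end{theorem}

\begin{proof}
Let $k=\lceil20/\eps\rceil$, $\delta=1/k$, $r=r(\eps/2)$ and $h=Tf$. By Lemma \ref{smooth}, $C_h(A)=C_f(\rho A)$ and $|\nabla h|\le k$. By Theorem \ref{rank}, there is $B\in\K_N$ of rank at most $r$ with $C_h(B)\le C_f^*+\eps/2$.

\emph{The subspace.} Put $q=\lceil(24rk^2/\eps)^4\rceil$. Draw independent standard normal vectors $x_i$ and $\zeta_{ij}$, and compute
\[
g_i=\frac{k\sqrt\rho}{qN}\sum_{j=1}^{qN}f(\sqrt\rho\,x_i+\delta\zeta_{ij})\,\zeta_{ij},\qquad i=1,\dots,q.
\]
This takes $q^2N$ evaluations. By Lemma \ref{smooth}, $\E[g_i\mid x_i]=\nabla h(x_i)$, and hence $\E|g_i-\nabla h(x_i)|^2\le k^2/q$. Let $S$ be the projection onto the span of $g_1,\dots,g_q$, and define
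\[
S^\perp=\Id-S,\qquad M_h=\E[\nabla h(\xi)\nabla h(\xi)^\top],\qquad \mu=\|S^\perp M_hS^\perp\|.
\]
Since $S^\perp g_i=0$,
\[
\mu\le\Big\|M_h-\frac1q\sum_{i=1}^q\nabla h(x_i)\nabla h(x_i)^\top\Big\|_{\HS}+\frac1q\sum_{i=1}^q|g_i-\nabla h(x_i)|^2,
\]
so that $\E[\mu]\le2k^2/\sqrt q$.

By the singular value decomposition of $B$, the matrix $B-SBS=S^\perp B+SBS^\perp$ is a sum of at most $2r$ matrices $uv^\top$ with $|u|,|v|\le1$ and with $u$ or $v$ in the range of $S^\perp$. For each of them and any $A\in\K_N$, the Cauchy--Schwarz inequality gives $|\E[\langle u,\nabla h(\xi_A)\rangle\langle v,\nabla h(\xi)\rangle]|\le k\sqrt\mu$. Lemma \ref{price}, along the segment from $SBS$ to $B$, then yields $|C_h(B)-C_h(SBS)|\le2rk\sqrt\mu$. The expectation of this bound is at most $3rk^2q^{-1/4}\le\eps/8$.

\emph{The search.} By Lemma \ref{price}, $C_h$ is $k^2$-Lipschitz in the operator norm. The set $\{D\in\K_N:D=SDS\}$ has an $\eps/(8k^2)$-net with at most $\nu=(1+16k^2/\eps)^{q^2}$ elements. One of them satisfies $C_h(D)\le C_h(SBS)+\eps/8$.

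For each $D$ in the net, estimate $\E[f(\xi)f(\xi_{\rho D})]=C_h(D)+m^2$ from $\lceil64\nu/\eps^2\rceil$ fresh samples. The sum of the squared errors has expectation at most $\eps^2/64$, so the largest error has expectation at most $\eps/8$. Return $\widehat A=\rho\widehat D$, where $\widehat D$ has the smallest estimate. Its expected covariance exceeds $C_f^*$ by at most $\eps/2+\eps/8+\eps/8+2\eps/8=\eps$. The number of evaluations in the search is bounded in terms of $\eps$.
\end{proof}

Once its singular value decomposition is known, $\widehat A$ can be simulated in $O_\eps(N)$ operations per sample. The number of evaluations in Theorem \ref{algo} has the right order in $N$.

\begin{theorem}\label{lower}
There is an absolute constant $\eps_0>0$ with the following property. Let $N\ge4$, and consider any randomized algorithm that makes at most $N/4$ adaptive evaluations and returns $\widehat A\in\K_N$. Then $\E[C_f(\widehat A)]\ge C_f^*+\eps_0$ for some $f\in\Q_N$.
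\end{theorem}

\begin{proof}
For a unit vector $u$, consider the concave function
\[
\ell_u(x)=\langle u,x\rangle-\frac{|x|^2-N}{\sqrt{2N}},\qquad\text{for which}\qquad C_{\ell_u}(A)=\langle u,Au\rangle+\frac{\|A\|_{\HS}^2}N.
\]
In particular $C_{\ell_u}(-uu^\top)\le-3/4$. The fourth moment of $\ell_u$ is bounded by an absolute constant. By (\ref{perturb}), there is an absolute $\tau$ such that clipping $\ell_u$ to $[-\tau,\tau]$ changes every covariance by at most $1/24$. Let $f_u\in\Q_N$ be the clipped function, mapped affinely from $[-\tau,\tau]$ onto $[0,1]$.

Take $u$ uniformly distributed on the sphere, and fix the random choices of the algorithm. The value $f_u(x)$ is determined by $x$ and $\langle u,x\rangle$. We may therefore suppose that the algorithm is told the coordinates of $u$ along $q=\lfloor N/4\rfloor$ adaptively chosen orthonormal vectors. Let $Q$ be the projection onto their orthogonal complement. By rotation invariance and induction on the number of queries, the answers are distributed as the first $q$ coordinates of $u$, and given the answers $Qu$ is uniform on a sphere in the range of $Q$. Hence
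\[
\E[\langle u,\widehat Au\rangle\mid\text{answers}]\ge-|u-Qu|^2-\frac{|\tr(Q\widehat A)|}{N-q}\ge-|u-Qu|^2-\frac{\|\widehat A\|_{\HS}}{\sqrt{N-q}}.
\]
Add $\|\widehat A\|^2_{\HS}/N$ and minimize over the value of $\|\widehat A\|_{\HS}$. This gives
\[
\E[C_{\ell_u}(\widehat A)]\ge-\frac qN-\frac N{4(N-q)}\ge-\frac7{12}.
\]
Thus $4\tau^2\E[C_{f_u}(\widehat A)-C_{f_u}^*]\ge\frac34-\frac7{12}-\frac2{24}=\frac1{12}$, and some $u$ has the required property with $\eps_0=1/(48\tau^2)$.
\end{proof}

\section{Convex payoffs}\label{s:convex}

Annealing was used in \cite{BL} because a function on $O(N)$ has several critical points for topological reasons. For convex payoffs this obstacle disappears on $\K_N$. The positivity used in the next proof is the one behind Hu's inequality (\cite{Hu}), which states that $\Cov(F(\xi),G(\xi))\ge\langle\E\nabla F(\xi),\E\nabla G(\xi)\rangle$ for convex $F$ and $G$.

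\begin{theorem}\label{convex}
If $f\in L^2$ is convex, then $C_f$ is convex on $\K_N$. If also $\nabla f\in L^2$, then for all $A,B\in\K_N$
\begin{equation}\label{tangent}
C_f(B)\ge C_f(A)+\E\langle\nabla f(\xi_A),(B-A)\nabla f(\xi)\rangle.
\end{equation}
In that case $-\Id$ minimizes $C_f$ on $\K_N$ if and only if
\[
\Gamma_f:=\E[\nabla f(-\xi)\nabla f(\xi)^\top]\succeq0.
\]
\end{theorem}

\begin{proof}
The function $h=Tf$ is convex, and its derivatives of all orders are in $L^2$. Let $H=B-A$. Two applications of Lemma \ref{price} give
\[
\frac{d^2}{ds^2}C_h(A+sH)=\E\tr\big(\nabla^2h(\xi_{A+sH})\,H\,\nabla^2h(\xi)\,H^\top\big)\ge0,
\]
because the trace of a product of two positive semidefinite matrices is nonnegative. Since $C_h(A)=C_f(\rho A)\to C_f(A)$ as $\delta\to0$, the function $C_f$ is convex. Inequality (\ref{tangent}) now follows from Lemma \ref{price}.

The matrix $\Gamma_f$ is symmetric. If $\Gamma_f\succeq0$, then $\tr(\Gamma_f(B+\Id))\ge0$ for all $B\in\K_N$, so $-\Id$ is optimal by (\ref{tangent}). If $\langle u,\Gamma_fu\rangle<0$ for some $u$, then by Lemma \ref{price} the antithetic $-\Id+s\,uu^\top$ is strictly better for small $s>0$.
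\end{proof}

\begin{remark}\
\begin{enumerate}
\item The passage from $O(N)$ to $\K_N$ is essential. Any quartic polynomial becomes convex after adding a large multiple of $|x|^2+|x|^4$, and on $O(N)$ this changes the covariance function only by a constant.
\item For convex payoffs the gain over the classical method is limited. Inequality (\ref{tangent}) with $A=0$, which is Hu's inequality, and the chaos expansion give
\[
\Var[f(\xi)]+C_f^*\ge\Var[f(\xi)]-|\E\nabla f(\xi)|^2\ge\tfrac12\big(\Var[f(\xi)]+C_f(-\Id)\big).
\]
So optimizing the antithetic can at best halve the variance obtained with $-\Id$.
\end{enumerate}
\end{remark}

\section{Examples}\label{s:examples}

\subsection{Asian and basket options}

In the Black--Scholes model, an Asian call or a call on a nondegenerate basket has the convex payoff
\[
f=(g-K)^+,\qquad g(x)=\sum_{i=1}^Nw_i\,\mathrm e^{\langle v_i,x\rangle},
\]
where $w_i>0$ and $v_1,\dots,v_N$ is a basis of $\R^N$. The experiment in \cite{BL} found nothing better than $-\Id$ in $O(12)$. On $\K_N$, however, \emph{$-\Id$ is never optimal when $N\ge2$}.

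Indeed, the event $D=\{g(\xi)>K,\ g(-\xi)>K\}$ has positive probability, since it occurs when $\langle v_1,\xi\rangle$ and $-\langle v_2,\xi\rangle$ are large. Choose $u$ with $\langle u,v_1\rangle=1/w_1$, $\langle u,v_2\rangle=-1/w_2$ and $\langle u,v_i\rangle=0$ for $i>2$. Then
\[
\langle u,\Gamma_fu\rangle=\E\big[\mathbf 1_D\,(2-2\cosh\langle v_1-v_2,\xi\rangle)\big]<0.
\]
The better antithetic $-\Id+s\,uu^\top$ requires just one extra normal variable.

\subsection{Covariance swap}

Let $N=2n$, let $g(x,y)=\langle x,y\rangle/\sqrt n$ be the normalized realized covariance of two independent assets, and let $f=\Phi\circ g$, where $\Phi$ is the standard normal distribution function. The orthogonal map $(x,y)\mapsto(x,-y)$ turns $f$ into $1-f$. Hence $C_f^*=-\Var[f(\xi)]$, which tends to $-1/12$ as $n\to\infty$.

On the other hand, $\E\langle u,\nabla f(\xi)\rangle^2\le1/n$ for every unit vector $u$. Lemma \ref{price} and the singular value decomposition give $|C_f(B)|\le\rank(B)/n$. So antithetics of bounded rank are useless here, and quasi-convexity cannot be dropped from Theorem \ref{rank}.

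\subsection{A payoff that requires exponential rank}

One might expect that reflecting a handful of directions always suffices. The following example shows that the bound in Theorem \ref{rank} cannot be made polynomial in $1/\eps$. The mechanism is a cascade. Reflecting one variable makes it profitable to reflect $n$ more, and these in turn make it profitable to reflect $2^{n-1}$ more.

\begin{theorem}\label{exp}
For every sufficiently small $\eps>0$ there are $N$ and $f\in\Q_N$ such that every $B\in\K_N$ with $C_f(B)\le C_f^*+\eps$ has rank at least $\exp(\eps^{-1/50})$.
\end{theorem}

\begin{proof}
Let $n$ be large and $L=2^{n-1}$. The variables are $s\in\R$, $v\in\R^n$ and $z\in\R^L$. The coordinates of $z$ are indexed by the pairs $[w]=\{w,-w\}$, $w\in\{\pm1\}^n$. Choose $t_j$ so that a standard normal $s$ satisfies $\Pr(|s|\le t_j)=j/(n+1)$. Define the convex function $g=g_1+n^{-15}g_2$, where
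\[
g_1(s,v)=n^3s+\sum_{j=1}^n\big(|s|+n^{-5}v_j-t_j\big)^+,\qquad
g_2(v,z)=\max_{w}\big(\langle w,v\rangle+n^{-3}z_{[w]}\big).
\]
Both $g_1$ and $g$ are $2n^3$-Lipschitz. We bound $C_g(B)-C_g(-\Id)$ from below by (\ref{tangent}), splitting the variables into a first block $(s,v)$ and a second block $z$.

\emph{The first diagonal block.} Put $\Delta=\operatorname{diag}(n^3,n^{-5},\dots,n^{-5})$ and
\[
\chi(s)=(1,\mathbf 1_{\{|s|>t_1\}},\dots,\mathbf 1_{\{|s|>t_n\}}).
\]
The first coordinates of $\Delta^{-1}\nabla g_1$ and $\chi$ differ by at most $n^{-2}$. Each of the other coordinates is an indicator, and they differ with probability at most $n^{-5}$. Hence $\E|\Delta^{-1}\nabla g_1-\chi|^2\le2n^{-4}$. Since $\chi$ is even and $|\chi|^2\le n+1$,
\[
\big\|\Delta^{-1}\Gamma_{g_1}\Delta^{-1}-\E[\chi\chi^\top]\big\|=O(n^{-3/2}).
\]
For $c=(c_0,\dots,c_n)$ we have
\[
\E\langle c,\chi\rangle^2=\frac1{n+1}\sum_{j=0}^n(c_0+\dots+c_j)^2\ge\frac{|c|^2}{4(n+1)}.
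\]
It follows that $\Gamma_{g_1}\succeq\frac18n^{-11}\Id$. Since $|\nabla_vg_2|=\sqrt n$, the first diagonal block of $\Gamma_g$ differs from $\Gamma_{g_1}$ by $O(n^{-23/2})$ in norm. It is therefore positive definite, and its contribution to (\ref{tangent}) is nonnegative for every $B\in\K_N$.

\emph{The other blocks.} Let $J$ and $J'$ be the classes of the maximizing $w$ at $\xi$ and at $-\xi$. Then $\nabla_zg(\xi)=n^{-18}e_J$ and $\nabla_zg(-\xi)=n^{-18}e_{J'}$, where $e_J$ is a coordinate vector of $\R^L$. By symmetry $J$ and $J'$ are uniformly distributed. So $\E|Xe_J|^2=\|X\|^2_{\HS}/L\le\rank(X)/L$ for any matrix $X$ with $L$ columns and $\|X\|\le1$, and likewise for $J'$.

The off-diagonal blocks of $B$ have rank at most $n+1$, so their contribution is $O(2^{-n/2})$. The second diagonal block contributes at least
\[
n^{-36}\Big(\Pr(J=J')-\sqrt{\rank(B)/L}\Big).
\]
With probability at least $1-1/n$, all $|v_i|$ exceed $n^{-2}$. Given such a $v$, a vector $w$ that differs from $\sign(v)$ in $j$ places beats it with probability at most $\mathrm e^{-j^2n^2}$, and there are at most $n^j$ such vectors. So with probability tending to one the maximizers at $\xi$ and $-\xi$ are $\sign(v)$ and $-\sign(v)$, in which case $J=J'$. We conclude that, for large $n$,
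\[
\rank(B)\le2^{n-3}\quad\Longrightarrow\quad C_g(B)\ge C_g(-\Id)+\tfrac13n^{-36}.
\]

\emph{Clipping.} Clip $g-\E[g(\xi)]$ to $[-n^4,n^4]$. By Gaussian concentration and (\ref{perturb}), this changes all covariances by an amount exponentially small in $n$. Mapping the interval affinely onto $[0,1]$ gives $f\in\Q_N$ such that $C_f(B)>C_f^*+n^{-45}$ whenever $\rank(B)\le2^{n-3}$. It remains to take $n=\lfloor\eps^{-1/45}\rfloor$.
\end{proof}

\section{Optimizing during the simulation}\label{s:dynamic}

For convex payoffs no exhaustive search is needed. Following \cite{BL}, we learn the antithetic from the same samples that estimate $m$. Theorem \ref{convex} lets us do so by projected stochastic gradient descent, whose standard analysis (\cite{Z}) then gives bounds for every finite $n$.

Let $\xi^j,\zeta^j$, $j\ge1$, be independent standard normal vectors. Fix a number of samples $n$ and a step $\gamma>0$. Starting from $A_0=0$, define
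\begin{align*}
Y_j&=A_{j-1}\xi^j+(\Id-A_{j-1}A_{j-1}^\top)^{1/2}\zeta^j,\\
A_j&=\operatorname{Proj}\big(A_{j-1}-\gamma\,\nabla f(Y_j)\nabla f(\xi^j)^\top\big),\\
S_n&=\frac1{2n}\sum_{j=1}^n\big(f(\xi^j)+f(Y_j)\big).
\end{align*}
Here $\operatorname{Proj}$ is the Hilbert--Schmidt projection onto $\K_N$, which replaces the singular values larger than one by one. Each step takes two evaluations of $f$ and of $\nabla f$, and one singular value decomposition. Let $\sigma_*^2=\frac12(\Var[f(\xi)]+C_f^*)$ be the optimal variance.

\begin{theorem}\label{dynamic}
Let $f:\R^N\to\R$ be convex with $0<\Lambda:=(\E|\nabla f(\xi)|^4)^{1/2}<\infty$, and let $\gamma=c/(\Lambda\sqrt n)$ with $c>0$. Then $\E[S_n]=m$, and the following hold.
\begin{description}
\item[(i)] If $c=\sqrt N$, then $n\Var[S_n]\le\sigma_*^2+\frac\Lambda2\sqrt{N/n}$.
\item[(ii)] If $c=1$, then $n\Var[S_n]\le\sigma_*^2+\Lambda\,\omega(n)$, where $\omega(n)\to0$ is a sequence that depends on neither $N$ nor $f$.
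\item[(iii)] For fixed $f$ and $c$, $\sqrt n\,(S_n-m)$ converges in law to $\mathcal N(0,\sigma_*^2)$.
\end{description}
\end{theorem}

\begin{proof}
The Poincar\'e inequality gives $\Var[f(\xi)]\le\Lambda$. Applied to $g^2$, where $g$ is $f-m$ clipped to a symmetric interval, it gives $\|g\|_4^4\le4\Lambda\|g\|_4^2+\Lambda^2$. Hence $\kappa^2=\|f-m\|_4^2\le5\Lambda$.

Given the past, $Y_j$ is standard normal. So $D_j=\frac12(f(\xi^j)+f(Y_j))-m$ are martingale differences, with conditional variances
\[
\sigma_j^2=\tfrac12\big(\Var[f(\xi)]+C_f(A_{j-1})\big)\ge\sigma_*^2.
\]
In particular $\E[S_n]=m$ and $n\Var[S_n]=\frac1n\sum_j\E[\sigma_j^2]$.

Let $B\in\K_N$. The projection does not increase the distance to $B$, and $\E[|\nabla f(Y_j)|^2|\nabla f(\xi^j)|^2]\le\Lambda^2$. Expanding the square and using (\ref{tangent}), we obtain
\[
\E\|A_j-B\|_{\HS}^2\le\E\|A_{j-1}-B\|_{\HS}^2-2\gamma\,\E[C_f(A_{j-1})-C_f(B)]+\gamma^2\Lambda^2.
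\]
Summing over $j$ and using $\|B\|_{\HS}^2\le\rank(B)$ gives
\begin{equation}\label{regret}
n\Var[S_n]\le\sigma_*^2+\frac{C_f(B)-C_f^*}2+\frac\Lambda{4\sqrt n}\Big(\frac{\rank(B)}c+c\Big).
\end{equation}
A minimizer $B$ of $C_f$ yields (i). The antithetic of Corollary \ref{unbounded} yields (ii), with
\[
\omega(n)=\inf_{0<\eta<1}\Big(20\eta+\frac{r(\eta^3)+1}{4\sqrt n}\Big).
\]
For (iii), the bounds $\sigma_j^2\ge\sigma_*^2$ and (\ref{regret}) show that $\frac1n\sum_j\sigma_j^2\to\sigma_*^2$ in $L^1$. Lindeberg's condition holds because $\E[D_j^4]\le\kappa^4$. The central limit theorem for martingale arrays (\cite[Corollary 3.1]{HH}) completes the proof.
\end{proof}

\appendix
\section{Appendix}

We record here two standard facts about Gaussian space. The first is often called Price's formula.

\begin{lemma}\label{price}
For $f,g\in L^2$, the function $A\mapsto\E[f(\xi)g(\xi_A)]$ is continuous on $\K_N$. If $f$ and $g$ have weak gradients in $L^2$ and $A,A+H\in\K_N$, then it is continuously differentiable along the segment $A+sH$, $s\in[0,1]$, and
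\[
\frac d{ds}\E[f(\xi)g(\xi_{A+sH})]=\E\langle\nabla g(\xi_{A+sH}),H\nabla f(\xi)\rangle.
\]
\end{lemma}

\begin{proof}
Let $f_j,g_j\in(\R^N)^{\otimes j}$ be the symmetric kernels of the Hermite expansions, normalized so that $\|f\|_2^2=\sum_j|f_j|^2$. Then
\begin{equation}\label{chaos}
\E[f(\xi)g(\xi_A)]=\sum_{j\ge0}\langle g_j,A^{\otimes j}f_j\rangle,
\end{equation}
and the series converges uniformly on $\K_N$. The kernel of order $j-1$ of $\nabla f$ is $\sqrt j\,f_j$, so $\sum_jj|f_j|^2<\infty$ when $\nabla f\in L^2$, and similarly for $g$. The differentiated series $\sum_jj\langle g_j,(H\otimes(A+sH)^{\otimes(j-1)})f_j\rangle$ therefore converges uniformly. By (\ref{chaos}) applied to the partial derivatives, its sum is the stated expectation.
\end{proof}

\begin{lemma}\label{smooth}
For $f,g\in L^2$ and $A\in\K_N$ we have $\E[Tf(\xi)\,Tg(\xi_A)]=\E[f(\xi)g(\xi_{\rho A})]$. If $0\le f\le1$, then $Tf$ is smooth and
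\[
\nabla Tf(x)=\frac{\sqrt\rho}\delta\E[f(\sqrt\rho\,x+\delta\zeta)\,\zeta],\qquad|\nabla Tf|\le\delta^{-1},\qquad\|\nabla^2Tf\|_{\HS}\le\delta^{-2}.
\]
If $f$ is the indicator of a convex set, then $Tf$ is log-concave.
\end{lemma}

\begin{proof}
The kernels of $Tf$ are $\rho^{j/2}f_j$, so the first claim follows from (\ref{chaos}). Differentiating the Gaussian density gives the formula for the gradient, as well as
\[
\nabla^2Tf(x)=\frac\rho{\delta^2}\E[f(\sqrt\rho\,x+\delta\zeta)(\zeta\zeta^\top-\Id)].
\]
The variable $f(\sqrt\rho\,x+\delta\zeta)$ has variance at most $1/4$. By Bessel's inequality, the two expectations have norms at most $1/2$ and $\sqrt2/2$. Finally, marginals of log-concave functions are log-concave by Pr\'ekopa's theorem (\cite{P}).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BL} S. del Ba\~no Rollin and J.-A. L\'azaro-Cam\'{\i}, Antithetic variates in higher dimensions, arXiv:0902.4211.

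\bibitem{BP} P. Bras and G. Pag\`es, Policy gradient optimal correlation search for variance reduction in Monte Carlo simulation and maximum optimal transport, arXiv:2307.12703.

\bibitem{CCFR} R. Casarin, R. V. Craiu, L. Frattarolo and C. P. Robert, Living on the edge: an unified approach to antithetic sampling, arXiv:2110.15124.

\bibitem{DMN} A. De, E. Mossel and J. Neeman, Noise stability is computable and approximately low-dimensional, \emph{Proceedings of the 32nd Computational Complexity Conference}, 2017.

\bibitem{DKKTZ} I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos and N. Zarifis, Agnostically learning multi-index models with queries, arXiv:2312.16616.

\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, 1980.

\bibitem{HM} J. M. Hammersley and K. W. Morton, A new Monte Carlo technique: antithetic variates, \emph{Proc. Cambridge Philos. Soc.} 52 (1956), 449--475.

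\bibitem{Hu} Y. Hu, It\^o--Wiener chaos expansion with exact residual and correlation, variance inequalities, \emph{J. Theoret. Probab.} 10 (1997), 835--848.

\bibitem{LM} R. Lata{\l}a and D. Matlak, Royen's proof of the Gaussian correlation inequality, arXiv:1512.08776.

\bibitem{NT} S. Nakamura and H. Tsuji, The Gaussian correlation inequality for centered convex sets and the case of equality, arXiv:2504.04337.

\bibitem{P} A. Pr\'ekopa, On logarithmic concave measures and functions, \emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.

\bibitem{R} T. Royen, A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions, \emph{Far East J. Theor. Stat.} 48 (2014), 139--145.

\bibitem{Z} M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, \emph{Proceedings of the 20th International Conference on Machine Learning}, 2003.

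\bibitem{CO} \emph{Convex-order minorants and Gaussian correlation inequalities}, preprint, arXiv:2612.29273.

\bibitem{RSS} \emph{The Gaussian Rogers--Shephard--Spingarn inequality}, preprint, arXiv:2612.45918.

\end{thebibliography}

\end{document}
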